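# An Entropy Threshold for Strong Mixing in Typical Hard-Wired Recurrent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a contractive hard-wired Elman layer with at least two units, driven by i.i.d. inputs that take finitely many values. Let $h$ be the entropy of an input and $\Lambda$ the rate at which the layer contracts volume. We show that the state of a typical layer either determines the entire input history or is strongly mixing, and that it is strongly mixing exactly when $h>\Lambda$. This is proved in two settings. For tanh or logistic units with one-hot inputs, it holds for almost all weights with contraction constant below $1/2$. For arbitrary finite alphabets, coin tosses included, and contraction constant below one, it holds for almost all weights and almost every member of a family of arbitrarily small analytic perturbations of tanh. No mixing rate is obtained.

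## 1 Introduction

A recurrent network can be made easy to train by fixing its feedback connections in advance. Kuan & Hornik (1991) proposed this for the Elman (1990) network, and the same device underlies echo state networks (Jaeger, 2001). The fixed layer turns the input history into a state vector, which the learnable part of the network treats as a regressor. What can be learned then depends on how much the state remembers, and the statistical theory of learning depends on how it forgets.

Kuan & Hornik showed that a contractive layer preserves near epoch dependence. In their first remark they explain why they need this concept: the state may fail to be mixing even when the inputs are independent. The standard example is the linear autoregression with Bernoulli innovations of Andrews (1984). The classical positive results rely on Harris recurrence (Athreya & Pantula, 1986), which is unavailable when finitely many injective maps drive a non-atomic state. For symbolic inputs, which are the inputs Elman's network was designed for, this leaves open when the state is mixing.

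In this paper we answer the question for typical layers with at least two units and i.i.d. finite-valued inputs. If the input entropy $h$ is at most the volume contraction rate $\Lambda$, the state determines all past inputs. If $h>\Lambda$, by however little, the state is strongly mixing. No bounded function of the remote past can then be predicted by any read-out, even one with infinite precision. We prove this for almost all weights of a tanh or logistic layer with one-hot inputs and contraction constant below $1/2$. We also prove it for every finite alphabet and the whole contractive range, provided that the activation function receives a small random perturbation. The nonlinearity is essential, since a nondegenerate linear layer with such inputs is never strongly mixing.

Thresholds of this kind are familiar for the dimension and absolute continuity of stationary laws. See Peres & Solomyak (1996) and Simon, Solomyak, & Urbański (2001) for maps of the line, and Jordan, Pollicott, & Simon (2007) for affine maps. Feng & Simon (2022) treat dimension for some nonlinear systems. Our proofs of recall and of the existence of a density adapt the transversality method of this literature, and the bound $1/2$ is that of Falconer (1988) as improved by Solomyak (1998). A density does not imply mixing, as the linear case shows. The mixing assertion is our main contribution.

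The closest results on mixing are spectral gap theorems. Bourgain (2012) and Bourgain & Yehudayoff (2013) obtain them for specially constructed sets of Möbius maps. DeWitt & Dolgopyat (2025) and DeWitt, Dolgopyat, & Zhang (2026) obtain them for volume-preserving random diffeomorphisms, and we take from their work the idea that high frequencies are governed by the action on covectors. Brown, Lee, Obata, & Ruan (2024) and Bénard & Zhang (2026) study systems close to volume-preserving ones, and Ben Ovadia (2026) treats dissipative systems under an expansion hypothesis. Spectral gaps give rates, which we do not obtain. On the other hand, these results do not locate the boundary between mixing and its failure, and our argument is not perturbative.

Section 2 describes the network. Section 3 introduces recall and mixing and discusses the linear case. Section 4 states the results, and section 5 concludes. All proofs are in the appendix.

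## 2 Hard-Wired Recurrent Networks

A hard-wired layer with $k$ inputs and $n$ units evolves according to

$$r_t=\Psi(Cx_{t-1}+Dr_{t-1}+b),\qquad t\in\mathbb Z, \tag{1}$$

where $\Psi$ applies an increasing activation function $\psi$ to each coordinate. The output is a learnable function of $(x_t,r_t)$, which we call the *read-out*. We write $|\cdot|$ for the euclidean and operator norms and $\top$ for transposition. The *contraction constant* is

$$\rho=|D|\sup_u\psi'(u).$$

When $D$ is invertible, $r_t$ carries the same information as $v_t=Dr_t$, which satisfies

$$v_{t+1}=f_{x_t}(v_t),\qquad f_a(v)=F(v+c_a),\qquad F(u)=D\Psi(u),\qquad c_a=Ca+b. \tag{2}$$

Let the inputs be i.i.d. on a finite set $\mathcal X\subset\mathbb R^k$, with probabilities $p_a$. Denote the past by $\omega=(\omega_0,\omega_1,\dots)=(x_{-1},x_{-2},\dots)$ and the future by $w=(x_0,x_1,\dots)$. They are independent and have a common law $\mu$. The shift on sequences is $\sigma$.

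If $\rho<1$, then (2) has a unique stationary solution, and it is ergodic. It is given by

$$v_0=\pi(\omega)=\lim_{j\to\infty}f_{\omega_0}\circ\cdots\circ f_{\omega_j}(0).$$

We write $\nu$ for the law of $v_0$.

## 3 Recall and Mixing

**Definition 3.1.** The layer has *perfect recall* if $x_{t-1}$ is almost surely a measurable function of $r_t$.

When $D$ is invertible the maps $f_a$ are injective. Under perfect recall $r_t$ therefore determines $r_{t-1}$, and by induction all past inputs.

**Definition 3.2.** Let $\alpha(N)$ be the supremum of $|P(E_1\cap E_2)-P(E_1)P(E_2)|$ over events $E_1$ determined by $\{(x_t,r_t):t\le0\}$ and $E_2$ determined by $\{(x_t,r_t):t\ge N\}$. The layer is *strongly mixing* if $\alpha(N)\to0$.

See Bradley (2005) for background. Contraction ensures that each fixed continuous function of the state forgets the remote past. Strong mixing requires this uniformly over all bounded measurable functions, including those that oscillate on scales much finer than $\rho^N$.

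The following variant of Andrews' example shows how uniformity can fail. We include it for comparison and claim no novelty for it.

**Proposition 3.3.** *Let $\psi$ be the identity, let $D$ be invertible with $|D|<1$, and let the inputs be i.i.d. and finite-valued with $Cx_t$ not constant. Then the layer is not strongly mixing.*

Two numbers will decide the nonlinear case:

$$h=-\sum_a p_a\log p_a,\qquad \Lambda=-E\log|\det\nabla f_{x_t}(v_t)|. \tag{3}$$

Equivalently, $\Lambda=-\log|\det D|-\sum_iE\log\psi'((Cx_t+Dr_t+b)_i)$. It can therefore be estimated by a time average before any training takes place.

## 4 Asymptotic Properties of the Recurrent Variables

We use the following conditions.

**A.1.** The inputs are i.i.d. on a finite set $\mathcal X\subset\mathbb R^k$ with at least two points, each of positive probability.

**A.2.** $n\ge2$, $\rho<1$, and $\psi=g\circ\tanh$, where $g$ is real analytic with $g'>0$ on a neighborhood of $[-1,1]$.

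**A.3.** $D$ is invertible and has no zero entry. For some $a,a'\in\mathcal X$, the entries of $C(a-a')$ are linearly independent over the rationals.

The logistic function is covered by A.2 after the weights are halved. Condition A.3 holds for almost all weights.

The hard-wired parameter $\theta$ ranges over one of two families.

**B.1.** The activation is fixed as in A.2, and the points of $\mathcal X$ are affinely independent. The parameter $\theta=(C,D,b)$ ranges over $\{\rho<1/2\}$, with Lebesgue measure.

**B.2.** The set $\mathcal X$ is arbitrary. For a fixed $\epsilon_0\in(0,1]$,

$$g(y)=y+\epsilon_0\sum_{j\ge0}3^{-j}\gamma_jy^j,\qquad \gamma_j\in(-1,1).$$

The parameter $\theta=(C,D,b,\gamma)$ ranges over $\{\rho<1\}$, with Lebesgue measure on the weights and independent uniform laws on the $\gamma_j$.

One-hot codes satisfy B.1. The functions $g$ in B.2 are as required in A.2, and they are arbitrarily close to the identity when $\epsilon_0$ is small. This use of "almost every" is in the spirit of Hunt, Sauer, & Yorke (1992).

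**Theorem 4.1.** *Assume A.1, $n\ge2$, and either B.1 or B.2. For almost every $\theta$ the following statements hold.*

(a) *If $h\le\Lambda$, the layer has perfect recall, and $\alpha(N)=1/4$ for all $N$.*

(b) *If $h>\Lambda$, the layer is strongly mixing. Moreover, $r_t$ has a Lebesgue density, and the conditional entropy $H(x_{t-1}\mid r_t)$ equals $h-\Lambda$.*

**Remark 1.** Both cases occur on open sets, because $\Lambda$ is continuous where $D$ is invertible and tends to infinity as $D\to0$. Under B.1, take two tanh units and five equally likely symbols. If $D$ is near $0.48$ times a rotation and $C,b$ are small, then $\Lambda\approx1.47<\log5$. These weights also satisfy the Frobenius norm constraint of Kuan & Hornik. Under B.2, take a fair coin, $D$ near $0.9$ times a rotation of the plane, and $C,b,\epsilon_0$ small. Then $\Lambda\approx0.21<\log2$.

The theorem has a direct meaning for prediction. Write $x^t=(x_t,x_{t-1},\dots)$.

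**Corollary 4.2.** *Under the assumptions of theorem 4.1, the following statements hold for almost every $\theta$.*

(a) *Suppose $h\le\Lambda$. For every square integrable target $y_t$, the infimum of the mean squared error over read-outs with one sigmoid hidden layer of any width and linear output is $E|y_t-E(y_t\mid x^t)|^2$.*

(b) *Suppose $h>\Lambda$. Every target with $|y_t|\le1$ that is a function of $x^{t-N}$ satisfies $\operatorname{var}E(y_t\mid x_t,r_t)\le4\alpha(N)$, and this bound tends to zero.*

**Remark 2.** In case (a), no fully learnable recurrent network with the same inputs can attain a smaller error, so hard-wiring costs nothing in approximation. This statement assumes exact arithmetic and gives no bound on the size of the read-out.

The proof of mixing rests on a result that holds for every hard-wiring satisfying A.3. To state it we need some notation. An oscillation with frequency vector $\xi$ at $v$ is carried by $f_a$ to one with frequency vector $A_a(v)\xi$, where

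$$A_a(v)=\nabla f_a(v)^{-\top}.$$

Let $\chi$ be the largest Lyapunov exponent of the products of these matrices along (2), and let $d$ be its multiplicity. The corresponding Oseledets space depends only on the past:

$$\mathcal E(\omega)=\{\xi:\ \limsup_j j^{-1}\log|M_j^\top\xi|\le-\chi\},\qquad M_j=\nabla(f_{\omega_0}\circ\cdots\circ f_{\omega_{j-1}})(\pi(\sigma^j\omega)). \tag{4}$$

A measurable field of subspaces $G(v)$ is *invariant* if $G(f_av)=A_a(v)G(v)$ for all $a$ and $\nu$-almost all $v$. We identify a subspace with its orthogonal projector.

**Definition 4.3.** A measurable function $\varphi$ has a *derivative in measure* $\partial\varphi$ on a bounded set $U_0$ if, for some sequence $\epsilon_j\downarrow0$,

$$\epsilon_j^{-1}\{\varphi(v+\epsilon_jz)-\varphi(v)\}\to\partial_z\varphi(v)$$

in Lebesgue measure on $U_0\times B$ for every ball $B$, and the limit is linear in $z$.

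The values of $\varphi$ outside $U_0$ are immaterial here, because translation is continuous in measure.

**Theorem 4.4.** *Assume A.1–A.3, and suppose that $\nu$ has a density.*

(a) *If the layer is not strongly mixing, then $d<n$ and $\mathcal E(\omega)$ is almost surely a function of the state $\pi(\omega)$.*

(b) *No invariant field of subspaces of dimension strictly between $0$ and $n$ has a derivative in measure on a set of positive $\nu$-measure.*

**Remark 3.** We pass from theorem 4.4 to theorem 4.1 as follows. Two pasts that lead to nearby states can be made to lead to the same state by a proportionally small change of $\theta$. If $\mathcal E$ were a function of the state for a set of parameters of positive measure, its regularity in $\theta$ would therefore become regularity in the state. Part (b) excludes this.

## 5 Conclusions

For i.i.d. finite-valued inputs, at least two units, and almost every hard-wiring in the families B.1 and B.2, the state either has perfect recall or is strongly mixing. The comparison of $h$ with $\Lambda$ decides which. In these families, the failure of mixing that led Kuan & Hornik to near epoch dependence occurs only when hard-wiring loses no information.

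Several cases lie outside our results. We obtain no rate for $\alpha(N)$, so the theorem does not supply the size conditions used in central limit theorems for back-propagation. The exceptional set of parameters may depend on the input law. We do not treat a single unit or dependent inputs. For unperturbed tanh we need B.1, although it is used only to verify the rank condition of lemma B below.

## Appendix

The *rate* of a sequence $z_N$ is $\limsup N^{-1}\log|z_N|$. The letter $K$ denotes constants that may change from line to line. Conditional laws, densities and Oseledets spaces are taken in versions jointly measurable with $\theta$.

**Proof of proposition 3.3.** The law of $r_0$ has no atoms. Otherwise its finitely many heaviest atoms would be permuted by the inverse of each map $r\mapsto Dr+Ca+b$. These inverses expand distances, so there would be a single such atom, fixed by all the maps. This is impossible because $Cx_t$ is not constant.

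Write $r_N=D^Nr_0+S_N$, and fix $\eta>0$. Since $S_N$ takes finitely many values, the set of $\xi$ such that $|e^{i\xi^\top S_N}-1|<\eta$ surely has positive lower density in $\mathbb R^n$. By Wiener's lemma, $|Ee^{i\xi^\top D^Nr_0}|<\eta$ outside a set of density zero. For $\xi$ with both properties, the covariance of $e^{i\xi^\top r_N}$ and $e^{i\xi^\top D^Nr_0}$ has modulus $1-O(\eta)$. Such a covariance is at most $16\alpha(N)$, so $\alpha(N)\ge1/16$. ∎

The first part of the next lemma is a version of the inequality of Ruelle (1978).

**Lemma A.** *Assume A.1 and A.2, with $D$ invertible.*

(i) *Perfect recall implies $h\le\Lambda$.*

(ii) *If $\nu$ has a density, then $H(x_0\mid v_1)=h-\Lambda$.*

(iii) *The law $\nu$ is either absolutely continuous or singular.*

**Proof.** (i) Let $W=(x_0,\dots,x_{N-1})$, and write $v_N=f_W(v_0)$. Let $[v]$ be the dyadic cube of side $\epsilon$ containing $v$. Since $v_0$ is independent of $W$ and has the same law as $v_N$, the mutual information satisfies

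$$I([v_N];W)=H([v_0]\mid W)-H([v_N]\mid W)\le H([v_0]\mid[v_N],W).$$

All singular values of $(\nabla f_W)^{-1}$ are at least one. For small $\epsilon$, the preimage of $[v_N]$ therefore meets at most $K/|\det\nabla f_W(v_0)|$ cubes, where $K$ depends only on $n$. Letting $\epsilon\to0$ gives $I(v_N;W)\le N\Lambda+\log K$. Under perfect recall the left side equals $Nh$.

(ii) If $q$ is the density, the conditional probability of the realized input given $v_1$ is

$$\frac{p_{x_0}\,q(v_0)}{|\det\nabla f_{x_0}(v_0)|\,q(v_1)}.$$

Its logarithm is integrable, and hence so is $\log q(v_0)-\log q(v_1)$. An integrable difference of two identically distributed variables has mean zero, by truncation. Taking expectations proves (ii).

(iii) Each $f_a$ preserves both absolute continuity and singularity of measures. The two parts of $\nu$ are therefore stationary, and the stationary law is unique. ∎

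Put $\Delta(\theta,\omega,\omega')=\pi_\theta(\omega')-\pi_\theta(\omega)$. By uniform contraction, $\Delta$ and its partial derivatives in the coordinates of $\theta$ are jointly continuous in the product topology.

**Lemma B.** *Under the assumptions of theorem 4.1, there is a set of pairs $(\theta,\omega)$ of full measure with the following property. If $(\theta,\omega)$ and $(\theta,\omega')$ belong to it, $\omega_0\ne\omega_0'$, and $\Delta=0$, then the partial derivatives of $\Delta$ span $\mathbb R^n$.*

**Proof.** We may take $D$ invertible. Let $u_j=c_{\omega_j}+\pi(\sigma^{j+1}\omega)$, so that $u_j=c_{\omega_j}+D\Psi(u_{j+1})$. Define $u_j'$ likewise. Then $\Delta=0$ means $u_0=u_0'$. At such a point any variation satisfies $\dot\Delta=\nabla F(u_0)(\dot u_0'-\dot u_0)$, so it suffices to consider $u_0-u_0'$.

Under B.1 we can vary $(C,b)$ so that $c_{\omega_0}$ moves with velocity $z/2$ and all other $c_a$ with velocity $-z/2$. For $z\neq0$,

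$$|\dot u_0-\dot u_0'-z|\le\frac{\rho}{1-\rho}|z|<|z|,$$

which proves the claim.

Under B.2, a variation $\dot\psi$ of the activation gives

$$\dot u_0=\sum_{j\ge1}Q_j\dot\Psi(u_j),\qquad Q_1=D,\qquad |Q_j|\le|D|\rho^{j-1}.$$

Suppose $\xi$ annihilates all derivatives of $u_0-u_0'$ in $\gamma$. Polynomials in $\tanh$ are dense in the continuous functions on a compact interval. Hence the finite signed measure

$$\sum_{j\ge1}\sum_{l=1}^n\big\{(\xi^\top Q_j)_l\,\delta_{u_{j,l}}-(\xi^\top Q_j')_l\,\delta_{u_{j,l}'}\big\}$$

vanishes. If each $u_{1,i}$ differs from all the other points in this sum, then $\xi^\top D=0$ and so $\xi=0$.

It remains to exclude coincidences. For fixed $\gamma$ and $\omega$, the $u_j$ are analytic in $(C,D,b)$ on the convex set $\{\rho<1\}$. Let $\omega$ not be eventually periodic, and let $(j,l)\ne(1,i)$. Then $u_{1,i}-u_{j,l}$ is not identically zero:

- If $l\ne i$, take $C=D=0$ and $b_i\ne b_l$.
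- If $l=i$, take the $i$-th row of $C$ injective on $\mathcal X$, and $D=\lambda I$ with $\lambda\ne0$ small. At the first $s\ge0$ with $\omega_{1+s}\ne\omega_{j+s}$ we have $u_{1+s,i}\ne u_{j+s,i}$. The same injective map carries these two numbers to $u_{1,i}$ and $u_{j,i}$.

Next, $u_0=u_0'$ and $u_{1,i}=u_{j,l}'$ together imply

$$\psi(u_{1,i}')-\psi(u_{j,l}')+\big(D^{-1}C(\omega_0'-\omega_0)\big)_i=0.$$

This equation involves only $\theta$, $\omega'$ and the letter $\omega_0$. It becomes analytic in the weights after multiplication by $\det D$. It is not an identity, because for suitable $C$ its last term is unbounded as $D=\lambda I\to0$. By Fubini's theorem, we exclude all these coincidences by removing countably many null sets of pairs. ∎

We now localize. A *chart* consists of two cylinders $I,I'$ of pasts with different first letters, a choice $s$ of $n$ coordinates of $\theta$, and an open set $T\times T_1$ of parameters, where $T$ is a cube in the variable $s$. On a slightly larger cube, times $T_1\times I\times I'$, we require that

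$$|\partial_s\Delta-M|\le\frac1{2|M^{-1}|} \tag{a1}$$

for a fixed invertible matrix $M$. We also require that $C$, $b$, $D^{-1}$ and $(1-\rho)^{-1}$ are bounded there. In a chart, $s\mapsto\Delta$ is uniformly bi-Lipschitz. Countably many charts cover all the triples in lemma B.

Let $\nu^I$ be the image under $\pi$ of the restriction of $\mu$ to $I$. A parameter in $T\times T_1$ *overlaps* in the chart if $\nu^I$ and $\nu^{I'}$ are not mutually singular.

**Lemma C.** *Under the assumptions of theorem 4.1, almost every $\theta$ without perfect recall overlaps in one of these charts and has an absolutely continuous $\nu$.*

**Proof.** Draw $v$ from $\nu$, and draw $\omega,\omega'$ independently from the conditional law $\mu_{\theta,v}$ of the past given $\pi_\theta=v$. Without perfect recall, $\omega_0\ne\omega_0'$ with positive probability. For almost every $\theta$, both pasts lie almost surely in the set of lemma B. Hence $(\omega,\omega')\in I\times I'$ with positive probability for some chart containing $\theta$. This probability is $\int(d\nu^I/d\nu)(d\nu^{I'}/d\nu)\,d\nu$, so $\theta$ overlaps.

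Fix a chart and the coordinates other than $s$. By (a1) and Fubini's theorem,

$$\int_T\int\epsilon^{-n}\,\nu_s^{I'}(B(v,\epsilon))\,d\nu_s^I(v)\,ds\le K.$$

By Fatou's lemma, for almost every $s$ the measure $\nu_s^{I'}$ has finite lower density at $\nu_s^I$-almost every point. The common part of the two measures is then absolutely continuous (Mattila, 1995, theorem 2.12). If this part is nonzero, lemma A(iii) applies. ∎

**Lemma D.** *Assume A.1–A.3. Suppose $\nu$ has a density and the layer is not strongly mixing. Then there is a measurable family $m(v)$ of probability measures on projective space such that $A_a(v)$ carries $m(v)$ to $m(f_av)$, for all $a$ and $\nu$-almost all $v$.*

**Proof.** Let $P\varphi=\sum_ap_a\,\varphi\circ f_a$, and let $\|\cdot\|$ be the norm of $L^2(\nu)$. By contraction, $P^N\zeta\to\int\zeta\,d\nu$ in norm for each $\zeta\in L^2(\nu)$. Put

$$\beta_N=\sup\Big\{\|P^N\varphi\|:\ |\varphi|\le1,\ \int\varphi\,d\nu=0\Big\}.$$

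The Markov property gives $\alpha(N+1)\le\beta_N$, so $\beta_N$ decreases to some $\beta>0$.

Choose admissible $\varphi_j$ with $\|P^{3j}\varphi_j\|\to\beta$, and set $\varphi_{i,j}=P^{2j-i}\varphi_j$ for $|i|\le j$. The variables $\varphi_{i,j}(v_i)$ form a martingale in $i$. Therefore

$$E|\varphi_{i,j}(v_i)-\varphi_{-j,j}(v_{-j})|^2\le\beta_j^2-\|P^{3j}\varphi_j\|^2\to0.$$

For fixed $i$ and $j\to\infty$, it follows that

$$\|\varphi_{i,j}\|\to\beta,\qquad\|\varphi_{i+1,j}\circ f_a-\varphi_{i,j}\|\to0. \tag{a2}$$

Also $\varphi_{i,j}\to0$ weakly, because

$$\int\varphi_{i,j}\,\zeta\,d\nu=\int\varphi_{-j,j}\,P^{i+j}\zeta\,d\nu+o(1)\to0.$$

We use microlocal defect measures (Tartar, 1990; Gérard, 1991). A weakly null sequence $\phi_j$ in $L^2_{\rm loc}(\mathbb R^n)$ has a subsequence and a positive measure on $\mathbb R^n\times S^{n-1}$ with the following property. For each compactly supported classical pseudodifferential operator $Q$ of order zero, $\langle Q\phi_j,\phi_j\rangle$ converges to the integral of the principal symbol of $Q$. The first marginal of this measure is the weak limit of $|\phi_j|^2dv$.

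For a uniformly bounded sequence the measure has the form $m(v,d\xi)\,dv$. By the coordinate invariance of principal symbols, composing the sequence with a diffeomorphism $f$ replaces $m(v)$ by the image of $m(f(v))$ under $\nabla f(v)^\top$. Multiplying the sequence by a fixed indicator multiplies $m$ by that indicator. To see this, approximate the indicator in $L^2$ by smooth functions and use the uniform bound.

Let $U$ be the bounded set where the density is positive. Up to null sets, $f_aU\subset U$. Along a diagonal subsequence, each sequence $1_U\varphi_{i,j}$ has a defect measure $m_i(v)\,dv$, with total mass $|m_i(v)|\le1$. By (a2), $\int|m_i|\,d\nu=\beta^2$, and $A_a(v)$ carries $m_i(v)$ to $m_{i+1}(f_av)$ almost everywhere on $U$.

Take a weak-star limit point of the Cesàro averages of the $m_i$ in the dual of $L^1(U;C(S^{n-1}))$. It is an invariant family. By ergodicity its total mass is the constant $\beta^2$. Normalize it and pass to projective space. ∎

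Let $\mathsf J$ be the group of second-order jets at $0$ of local diffeomorphisms fixing $0$. Write $jf(v)$ for the jet of $z\mapsto f(v+z)-f(v)$. Let $\mathsf G$ be the subgroup generated by all $jF(u)$, $u\in\mathbb R^n$.

By a *representation* we mean a finite-dimensional representation $R$ of $\mathsf J$ whose entries are polynomials in the coefficients of the jet and in the reciprocal of the determinant of its linear part. It defines matrices

$$R_a(v)=R(jf_a(v)),\qquad R_w^N(v)=R_{w_{N-1}}(v_{N-1})\cdots R_{w_0}(v_0),\qquad v_0=v.$$

Invariant fields of subspaces $V(v)$ are defined as for $A_a$. The *hull* $\overline V$ is the smallest fixed subspace that contains $V(v)$ for $\nu$-almost all $v$.

**Lemma E.** *Assume A.1–A.3, and suppose $\nu$ has a density.*

(i) *The linear parts of the elements of $\mathsf G$ include all matrices of positive determinant. If $\ell^\top e\ne0$, then $\mathsf G$ contains the jet of $z\mapsto z+(\ell^\top z)^2e$.*

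(ii) *The hull of an invariant field $V$ is $\mathsf G$-invariant. If a real analytic row vector function $y$ on $\mathbb R^n$ satisfies $y(v)V(v)=0$ for $\nu$-almost all $v$, then $y(v)\overline V=0$ for all $v$.*

**Proof.** (i) The matrices $\nabla F(u)^{-1}\nabla F(u')$ comprise all positive diagonal matrices. The matrices $\nabla F(u')\nabla F(u)^{-1}$ are their conjugates by $D$.

A Lie algebra containing the diagonal matrices contains each matrix unit that occurs with nonzero coefficient in one of its elements. The conjugate of the $l$-th diagonal unit has $(i,j)$ entry $D_{il}(D^{-1})_{lj}$, which is nonzero for some $l$. The two connected groups therefore generate all matrices of positive determinant.

Since $\psi'\to0$ at both ends of the line, with $\psi''$ of opposite signs there, we can find two points with the same $\psi'$ and different $\psi''$. Let $u,u'$ have these as first coordinates and agree otherwise. Then $jF(u)^{-1}jF(u')$ is the jet of $z\mapsto z+\kappa z_1^2e_1$ with $\kappa\ne0$. Conjugation by an element with linear part $M$ turns it into

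$$z\mapsto z+\kappa(e_1^\top M^{-1}z)^2Me_1.$$

As $n\ge2$, this gives all the stated jets.

(ii) Choose a maximal set of analytic annihilators that is linearly independent over the quotient field of the analytic functions. Let $Y(v)$ be the matrix with these rows. If there are none, the hull is the whole space and there is nothing to prove.

Put $Y^*(u)=Y(F(u))R(jF(u))$. By invariance, the rows of $Y^*(v+c_a)$ are again analytic annihilators. They are independent because $F$ is an open map. Thus $Y(v)$ and $Y^*(v+c_a)$ have the same row space for generic $v$, for every $a$. Consequently every ratio of maximal minors of $Y^*$ is periodic with period $\tau=C(a-a')$, where $a,a'$ are as in A.3.

By A.2, such a ratio is a quotient of two functions of $(\tanh u_1,\dots,\tanh u_n)$ that are analytic near the closed cube $[-1,1]^n$. Near one corner of the cube, use the coordinates $z_i=\exp(-2\operatorname{sign}(\tau_i)u_i)$. The ratio becomes a quotient $\Phi_1/\Phi_2$ of convergent power series. It is invariant under $z_i\mapsto\lambda_iz_i$, where $\lambda_i=e^{-2|\tau_i|}<1$. That is,

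$$\Phi_1(\lambda z)\Phi_2(z)=\Phi_1(z)\Phi_2(\lambda z). \tag{a3}$$

By A.3, distinct monomials have distinct multipliers under this substitution. Call the monomial of a nonzero series with the largest multiplier its leading monomial. Comparing leading terms in (a3) shows that $\Phi_1$, if nonzero, has the same leading monomial as $\Phi_2$. But (a3) also holds with $\Phi_1-c\Phi_2$ in place of $\Phi_1$, and $c$ can be chosen to remove this monomial. Hence $\Phi_1=c\Phi_2$.

All the ratios are therefore constant. So the row space of $Y(v)$ is a fixed space outside a proper analytic set, and that set is $\nu$-null. This fixed space annihilates $V(v)$ almost surely, and it contains the values of every analytic annihilator. It is thus the annihilator of $\overline V$.

Finally, if $y$ is a constant annihilator, then $yR_a(v)$ is an analytic annihilator. So every $R_a(v)$ preserves $\overline V$. ∎

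The next lemma constructs stable holonomies for the top Oseledets quotient; compare Viana (2008).

**Lemma F.** *Assume A.1 and A.2. Let $R_a(v)$ be invertible matrices, analytic on $\mathbb R^n$, with largest Lyapunov exponent $\chi_R$ of multiplicity $d_R$. For almost every $w$ there is a matrix function $L_w(v)$ with $d_R$ rows, analytic and of full row rank on $\mathbb R^n$ and measurable in $w$, such that*

(i) *$L_w(v)R_w^N(v)^{-1}$ has rate at most $-\chi_R$;*

(ii) *$L_{\sigma w}(f_{w_0}v)R_{w_0}(v)=\Gamma(w)L_w(v)$ for an invertible matrix $\Gamma(w)$.*

*In particular, $L_w(v)\xi=0$ whenever $R_w^N(v)\xi$ has rate less than $\chi_R$.*

**Proof.** Fix a typical pair $(v^*,w)$. The maps $f_a$ remain contractions on a thin complex neighborhood of $\mathbb R^n$. So for $v$ in a small complex neighborhood of any compact set, the orbits satisfy $|v_N-v_N^*|\le K\rho_1^N$ with $\rho_1<1$.

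For every $\eta>0$, uniformly in such $v$,

$$|R_{\sigma^Nw}^{M-N}(v_N)|\le Ke^{\chi_R(M-N)+\eta M},\qquad0\le N\le M. \tag{a4}$$

To see this, choose $l$ with $E\log|R^l|<l(\chi_R+\eta/2)$. The logarithm of the left side of (a4) is at most

$$l^{-1}\sum_{j=N}^{M-1}\log|R^l_{\sigma^jw}(v_j)|+O(l).$$

Replacing $v_j$ by $v_j^*$ changes this by a bounded amount, and the ergodic theorem gives (a4).

Let $\mathcal L_w$ be the space of row vector functions $y$ for which the sequences $y_N(v)=y(v)R_w^N(v)^{-1}$ have rate at most $-\chi_R$, while all differences $y_N(v)-y_N(v')$ have rate strictly less than $-\chi_R$. By (a4), an element of $\mathcal L_w$ that vanishes at one point vanishes everywhere.

By Oseledets' theorem, the row vectors $y^*$ for which $y_N^*=y^*R_w^N(v^*)^{-1}$ has rate at most $-\chi_R$ form a space of dimension $d_R$. For such a vector,

$$y_{M+1}^*R_w^{M+1}(v)-y_M^*R_w^M(v)=y_{M+1}^*\{R_{w_M}(v_M)-R_{w_M}(v_M^*)\}R_w^M(v).$$

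After multiplication on the right by $R_w^N(v)^{-1}$, with $N\le M$, this has norm at most $Ke^{-\chi_RN}(\rho_1e^{2\eta})^M$.

Take $\eta$ small. The case $N=0$ shows that $y(v)=\lim_M y_M^*R_w^M(v)$ exists and is analytic. Summing over $M\ge N$ shows that $y\in\mathcal L_w$, and clearly $y(v^*)=y^*$. So $\mathcal L_w$ has dimension $d_R$ and consists of analytic functions.

Let the rows of $L_w$ be a measurably chosen basis of $\mathcal L_w$. The map $y\mapsto(y\circ f_{w_0})R_{w_0}$ sends $\mathcal L_{\sigma w}$ injectively into $\mathcal L_w$, which gives (ii). The last assertion follows from (i). ∎

**Lemma G.** *Under the assumptions of lemma E, let $V$ be a nonzero invariant field. For almost all $(v,w)$, the largest rate of $R_w^N(v)\xi$ over $\xi\in V(v)$ equals the largest rate over $\xi\in\overline V$.*

**Proof.** Both rates are almost surely constant. Suppose the first is smaller. Apply lemma F to the restriction of the matrices to $\overline V$, and fix a typical $w$. A row of $L_w$ is then analytic and annihilates $V(v)$ almost surely, but it does not annihilate $\overline V$. This contradicts lemma E(ii). ∎

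**Proof of theorem 4.4(a).** Let $m$ be the family from lemma D. Then $\nu(dv)\,m(v,d\xi)$ is stationary for the chain on states and directions. The rate of $A_w^N(v)\xi$ is an invariant function of the associated skew product. It is therefore almost surely independent of $w$ (Kifer, 1986, chapter I). Restrict $m$ to a level set of positive mass and normalize. The family remains invariant, and the rate is now constant.

Let $G(v)$ be the linear span of the support of $m(v)$. By lemma E its hull is $\mathbb R^n$, so by lemma G the constant rate is $\chi$. Forward and backward ergodic averages agree for the invariant measure defined by $m$ over the two-sided shift. Hence, by (4),

$$G(\pi(\omega))\subset\mathcal E(\omega)\quad\text{almost surely}.$$

Apply lemma F to $A_a$. The kernel of $L_w(v)$ is almost surely the space of vectors of rate less than $\chi$. So $L_w(\pi(\omega))$ is injective on $\mathcal E(\omega)$. Let $\tilde m(\omega,w)$ be the image of $m(\pi(\omega))$ under this map. The family $\tilde m$ is invariant under $\Gamma$.

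We now use the following theorem of Ledrappier (1986); see also Viana (2008).

> Let $S$ be an invertible measure-preserving map of a Lebesgue space. Let $\mathcal B$ be a $\sigma$-algebra with $S^{-1}\mathcal B\subset\mathcal B$ whose translates generate. Let $\Gamma$ be a $\mathcal B$-measurable matrix cocycle with $\log|\Gamma^{\pm1}|$ integrable and all Lyapunov exponents equal. Then every invariant family of probability measures on projective space is $\mathcal B$-measurable, up to null sets.

Choose a set of futures of positive probability on which the singular values of $L_w(v)$ lie in $[K^{-1},K]$ for all $v$ in the support of $\nu$. Let $S$ be the first return map of the two-sided shift to this set, and let $\mathcal B$ be generated by the future. By lemma F(ii), the logarithmic norms of the induced cocycle and its inverse are bounded by a multiple of the return time, so they are integrable. Along return times, the products of $\Gamma$ have rate at most $\chi$. By lemma F(i), their inverses have rate at most $-\chi$. Thus all exponents coincide.

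The theorem shows that $\tilde m$ does not depend on $\omega$. Fixing a typical $w$ in the chosen set, we obtain an analytic $L=L_w$ that carries $m(v)$ to one fixed measure $m_0$ for almost all $v$.

Suppose $\dim G<d$. Then a nonzero row vector $y$ annihilates the support of $m_0$, and $yL(v)$ is a nonzero analytic annihilator of $G$. This contradicts lemma E(ii). Therefore $\mathcal E(\omega)=G(\pi(\omega))$.

Suppose finally that $d=n$. Then $L(f_av)A_a(v)L(v)^{-1}$ almost surely stabilizes $m_0$. By Furstenberg's lemma (Zimmer, 1984, section 3.2), this stabilizer is compact modulo scalars or permutes a finite nonempty collection of proper nonzero subspaces. In either case it preserves a proper nonzero subspace of the homogeneous polynomials of some degree. In the first case, take the line of a positive definite quadratic form preserved up to scale. In the second, take the polynomials of a sufficiently high degree that vanish on the subspaces.

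Pulling this space of polynomials back by $L(v)$ gives an invariant field that is proper, nonzero and analytic. The homogeneous polynomials of a given degree form an irreducible representation of $SL_n(\mathbb R)$, so by lemma E the hull of this field is the whole space. But the field has a nonzero analytic annihilator, which contradicts lemma E(ii). ∎

**Proof of theorem 4.4(b).** Suppose the projector $\Pi$ of such a field $G$ has a derivative in measure on a set of positive measure.

Derivatives in measure along a fixed sequence obey the chain rule. For composition with a smooth map on the left this is Taylor's formula. For a change of variable $f$, it holds because

$$(v,z)\mapsto\big(f(v),\ \epsilon^{-1}\{f(v+\epsilon z)-f(v)\}\big)$$

converges locally in $C^1$ to a diffeomorphism onto its image. Now $\Pi(f_av)$ is a smooth function of $v$ and $\Pi(v)$. The derivative therefore exists on all forward images of the given set, and by ergodicity it exists $\nu$-almost everywhere.

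Consider the representation $R$ on first-order jets $(\xi,\eta)$ of covector fields, where $\eta$ is an $n\times n$ matrix. A map $f$ with $A=\nabla f^{-\top}$ acts by

$$(\xi,\eta)\mapsto(A\xi,\tilde\eta),\qquad\tilde\eta\,\nabla f\,z=(\partial_zA)\xi+A\eta z. \tag{a5}$$

Let $\mathcal T_v(\xi,\eta)$ be the linear map $z\mapsto(I-\Pi(v))\{\eta z-(\partial_z\Pi(v))\xi\}$, and put

$$G^1(v)=\{(\xi,\eta):\ \xi\in G(v),\ \mathcal T_v(\xi,\eta)=0\}.$$

Differentiating the identity $(I-\Pi(f_av))A_a(v)\Pi(v)=0$ shows that $G^1$ is invariant under (a5). Let $l$ be its dimension. Then $V=\bigwedge^lG^1$ is an invariant field of lines in the $l$-th exterior power.

Fix a typical $(v,w)$, and write $A^N$ and $R^N$ for the products along it. Choose $\ell\notin G(v)$ such that $\ell_N=A^N\ell$ has rate $\chi$. This is possible because only two proper subspaces have to be avoided. Choose $e$ with $\ell^\top e\ne0$ that is not orthogonal to $G(v)$.

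Take a basis $y_1,\dots,y_l$ of $G^1(v)$ such that $y_2,\dots,y_l$ span the hyperplane

$$Z=\{(\xi,\eta)\in G^1(v):\ \xi^\top e=0\}.$$

The jet in lemma E(i) acts by $(\xi,\eta)\mapsto(\xi,\ \eta-2(\xi^\top e)\ell\ell^\top)$. Apply it to $y_1\wedge\cdots\wedge y_l$ and subtract the original vector. Since the hull is $\mathsf G$-invariant,

$$y_0\wedge y_2\wedge\cdots\wedge y_l\in\overline V,\qquad y_0=(0,\ell\ell^\top).$$

By recurrence, $|\partial\Pi(v_N)|$ is bounded along an infinite sequence of times. We consider only these times. We have $R^Ny_0=(0,\ell_N\ell_N^\top)$. Since $\mathcal T_{v_N}$ vanishes on $R^NZ$,

$$\operatorname{dist}(R^Ny_0,R^NZ)\ge K^{-1}|\ell_N|\operatorname{dist}(\ell_N,G(v_N))\ge K^{-1}\rho^{-N}|\ell_N|.$$

The last step holds because $A^N$ expands every vector by at least $\rho^{-N}$.

On the other hand, $R^NZ$ contains every $(0,\eta)$ with the range of $\eta$ in $G(v_N)$. If $\xi_1$ is the first component of $y_1$, it follows that

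$$\operatorname{dist}(R^Ny_1,R^NZ)\le K|A^N\xi_1|.$$

Dividing these two estimates gives

$$\frac{|R^Ny_0\wedge R^Ny_2\wedge\cdots\wedge R^Ny_l|}{|R^Ny_1\wedge R^Ny_2\wedge\cdots\wedge R^Ny_l|}\ge\frac{\rho^{-N}|\ell_N|}{K|A^N\xi_1|}\ge\rho^{-N}e^{-o(N)}.$$

All the rates involved are limits, by Oseledets' theorem. So a vector in $\overline V$ has a strictly larger rate than $V(v)$. This contradicts lemma G. ∎

Let $\mathcal N$ be the set of parameters for which A.3 holds, $\nu$ has a density, $d<n$, and $\mathcal E(\omega)$ is almost surely a function of $\pi(\omega)$. This set is measurable. Indeed, the last condition says that $\mathcal E(\omega)=\mathcal E(\omega')$ almost surely for the pair of pasts drawn in lemma C. For $\theta\in\mathcal N$, let $\Pi_\theta(v)$ be the projector of the resulting invariant field.

**Lemma H.** *Fix a chart and the coordinates other than $s$. Let $T_0\subset T$ be the set of $s$ for which the parameter lies in $\mathcal N$. For almost every $s\in T_0$, the function $\Pi_s$ has a derivative in measure on the set where the densities of both $\nu_s^I$ and $\nu_s^{I'}$ are positive.*

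**Proof.** *Step 1: regularity in the parameter.* Let $\Pi(s,\omega)$ be the projector onto $\mathcal E_s(\omega)$. By Oseledets' theorem, for almost all $(s,\omega)$ with $s\in T_0$ there are rationals $\beta'<\beta$ and an integer $K_0$ such that, for all $j$,

$$|M_j^\top\xi|\le K_0e^{-\beta j}|\xi|\quad(\xi\in\mathcal E_s(\omega)),\qquad|M_j^{-1}y|\le K_0e^{\beta'j}|y|\quad(y\perp\mathcal E_s(\omega)).$$

Fix $\omega$, and let $s,s'$ have the same values of $d,\beta,\beta',K_0$. For unit vectors $\xi\in\mathcal E_s(\omega)$ and $y\perp\mathcal E_{s'}(\omega)$, put

$$z_j=\xi^\top M_j(s)M_j(s')^{-1}y.$$

Then $z_j\to0$. The factors of $M_j$ are uniformly Lipschitz in $s$ and have bounded inverses, so

$$|z_{j+1}-z_j|\le KK_0^2e^{-(\beta-\beta')j}|s-s'|.$$

Summing shows that $|\xi^\top y|$ is at most a constant times $|s-s'|$. Thus $\Pi(\cdot,\omega)$ is Lipschitz on each of countably many measurable sets. It therefore has an approximate derivative $\dot\Pi$ at almost every $(s,\omega)$ with $s\in T_0$ (Federer, 1969, section 3.1).

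*Step 2: pairs of pasts with the same state.* Let $q_s$ be the density of $\nu_s$. On $T_0\times I\times I'$ define the measure

$$\mathcal K(ds,d\omega,d\omega')=ds\int q_s(v)^2\,\mu_{s,v}(d\omega)\,\mu_{s,v}(d\omega')\,dv.$$

It is carried by $\{\Delta=0\}$. Its marginals on $(s,\omega)$ and on $(s,\omega')$ are absolutely continuous with respect to $ds\,d\mu$.

By (a1), a pair $(\omega,\omega')$ has at most one zero $s^*$ of $\Delta$ in the closure of $T$. Put $J=|\det\partial_s\Delta(s^*)|^{-1}$ if there is one, and $J=0$ otherwise. We claim that for every Borel set $\mathcal P$ of pairs,

$$\mathcal K(T_0\times\mathcal P)\le\int_{\mathcal P}J\,d(\mu\otimes\mu). \tag{a6}$$

It suffices to treat a product $\mathcal P$ of two cylinders. The left side is then the integral, over $s$ and $v$, of the product of the two image densities. Let $|B_\epsilon|$ be the volume of a ball of radius $\epsilon$. By Lebesgue's differentiation theorem and Fatou's lemma, the left side is at most

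$$\liminf_{\epsilon\to0}\int_{\mathcal P}\frac{\operatorname{Leb}\{s\in T:|\Delta|<\epsilon\}}{|B_\epsilon|}\,d(\mu\otimes\mu).$$

The integrand is bounded by (a1), and its upper limit is at most $J$. This proves (a6).

*Step 3: pairs of pasts with nearby states.* Fix $K_1$ and $\eta>0$. Consider the pairs $(s,\omega)$ with

$$\Pi(s,\omega)=\Pi_s(\pi_s(\omega)),\qquad q_s(\pi_s(\omega))\le K_1,\qquad|\dot\Pi(s,\omega)|\le K_1.$$

Partition them into finitely many measurable pieces, each lying over $I$ or over $I'$, on which $\dot\Pi$ and $\partial_s\pi$ vary by at most $\eta$. Take a piece $S$ over $I$ and a piece $S'$ over $I'$. Let $q^S(s,v)$ and $q^{S'}(s,v)$ be the densities of their images under $(s,\omega)\mapsto(s,\pi_s(\omega))$. Both are bounded by $K_1$. Put

$$Q=\iint q^Sq^{S'}\,dv\,ds=\mathcal K\{(s,\omega)\in S,\ (s,\omega')\in S'\}.$$

Let $\mathcal K_\epsilon$ be the measure $|B_\epsilon|^{-1}ds\,d\mu\,d\mu$, restricted to the triples with $(s,\omega)\in S$, $(s,\omega')\in S'$ and $|\Delta|<\epsilon$. In the variables $s$, $v=\pi_s(\omega)$ and $z=\Delta/\epsilon$, its image has density

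$$|B_1|^{-1}q^S(s,v)\,q^{S'}(s,v+\epsilon z),\qquad|z|<1. \tag{a7}$$

This converges in $L^1$ to $|B_1|^{-1}q^S(s,v)q^{S'}(s,v)$. In particular, the total mass of $\mathcal K_\epsilon$ tends to $Q$.

Let $\mathcal P$ be the set of pairs whose zero $s^*$ belongs to, and is a density point of, both the $\omega$-section of $S$ and the $\omega'$-section of $S'$. The absolute continuity of the marginals of $\mathcal K$, together with (a6), gives

$$Q\le\int_{\mathcal P}J\,d(\mu\otimes\mu).$$

For a pair in $\mathcal P$, the two projectors agree at $s^*$. The set $\{s:|\Delta|<\epsilon\}$ lies within $K\epsilon$ of $s^*$ and has measure $(J+o(1))|B_\epsilon|$. Outside a subset of measure $o(\epsilon^n)$, its points belong to both sections. By the first-order expansions at $s^*$, they also satisfy

$$|\Pi_s(v+\epsilon z)-\Pi_s(v)-\epsilon Bz|\le\eta\epsilon, \tag{a8}$$

where

$$B=\{\dot\Pi(s^*,\omega')-\dot\Pi(s^*,\omega)\}\,\partial_s\Delta(s^*)^{-1}.$$

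By Fatou's lemma, the triples over $\mathcal P$ that satisfy (a8) have $\mathcal K_\epsilon$-measure at least $Q-o(1)$. The remaining triples therefore have measure $o(1)$.

The map $B$ varies over $\mathcal P$ by at most $K\eta$, where $K$ depends only on $K_1$ and the chart. In view of (a7), on $\{q^Sq^{S'}>0\}\times\{|z|<1\}$ the difference quotient of $\Pi_s$ lies within $K\eta$ of one fixed linear function of $z$, outside a set whose Lebesgue measure tends to zero.

*Step 4: conclusion.* For fixed $K_1$, the union of the sets $\{q^Sq^{S'}>0\}$ does not depend on the partition. Since $\eta$ is arbitrary, the difference quotients are Cauchy in measure on this union, and their limit is linear in $z$. Letting $K_1\to\infty$ exhausts the set where both densities in the lemma are positive. Rescaling $\epsilon$ replaces the unit ball by any ball. We thus have convergence in measure jointly in $(s,v,z)$. Along a subsequence it holds in $(v,z)$ for almost every $s$. ∎

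**Proof of theorem 4.1.** We discard the null set where A.3 fails.

By lemma H, theorem 4.4(b) and Fubini's theorem, the parameters in $\mathcal N$ that overlap in a given chart form a null set. Lemma C then shows that almost every parameter without perfect recall has a density and lies outside $\mathcal N$. For such a parameter the layer is strongly mixing, by theorem 4.4(a). Lemma A(ii) gives

$$h-\Lambda=H(x_0\mid v_1)>0.$$

A parameter with perfect recall has $h\le\Lambda$, by lemma A(i). In that case $r_N$ determines the entire past, whose law has no atoms. An event of probability $1/2$ in the past gives $\alpha(N)=1/4$, the largest possible value. These two alternatives prove (a) and (b). ∎

**Proof of corollary 4.2.** Under perfect recall, $E(y_t\mid x^t)$ is a square integrable function of $(x_t,r_t)$. Networks with one sigmoid hidden layer are dense in $L^2$ of any finite measure (Hornik, 1991), which gives (a).

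For (b), put $\hat y_t=E(y_t\mid x_t,r_t)$. Then $\operatorname{var}\hat y_t=\operatorname{cov}(y_t,\hat y_t)\le4\alpha(N)$, by the covariance inequality for bounded variables. ∎
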